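# The Size of Linear Concavity Checks on Factorial Staffing Designs with Few Levels and Many Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atlason, Epelman, and Henderson check whether service levels simulated at $k$ staffing vectors are consistent with concavity by solving a linear program with $k^2$ constraints. We determine how far this number can be reduced when each of $p$ periods takes $L$ equally spaced levels, so that $k=L^p$, with $L\geqslant3$ fixed and $p\to\infty$. Among linear checks whose coefficients do not depend on the simulated values, with arbitrary auxiliary variables, the smallest has $((L-1)^2+1)^{p-o(p)}$ inequalities. This remains true if, for values in $[0,1]$, the check may overlook violations of size $k^{-\gamma}$, for any fixed $\gamma>0$. For exact checks it remains true if second-order cones and semidefinite constraints of bounded order are allowed. For exact checks with three levels, the optimal linear size is $5^p$ to within a factor $O(p^{3/2})$, and unrestricted semidefinite checks need total order $\Omega((2+\sqrt3)^p/p^{3/2})$.

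**Keywords:** call centers, concavity checks, extended formulations, factorial designs, convex regression

## 1. Introduction

This paper concerns the size of the linear program that safeguards a cutting plane method for call center staffing. The method of Atlason, Epelman, and Henderson (2004) assumes that the service level is concave in the vector of staffing levels. To detect a failure of this assumption, their program (13) fits a hyperplane through each of $k$ simulated points and compares it with every other point. In their computational study it is applied to all combinations of a low, a medium and a high level in each of five periods.

A planning horizon usually has many periods, while only a few levels are of interest in each. With three levels and $p$ periods the program has $9^p$ constraints. We ask how small it could be made by any reformulation.

The same pairwise constraints appear in revealed preference theory (Afriat, 1967) and in convex regression (Seijo and Sen, 2011). Their number is a recognized obstacle there; see Senapati and Blanchet (2026) for recent work on sparsifying them. Carlier, Lachand-Robert, and Maury (2001) describe convex data by inequalities in the function values alone. Mirebeau (2016) shows that such a description needs order $k^2$ inequalities on a planar grid, and develops smaller systems that adapt to the data. Jian and Henderson (2020) treat noisy observations, and Belovs, Blais, and Bommireddi (2020) study how many values must be observed.

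Counting irredundant inequalities does not answer our question, because auxiliary variables can shorten a description. Goemans (2015), for example, reduces the natural quadratic formulation of the permutahedron to nearly linear size. The framework for ruling out such savings is due to Yannakakis (1991), and was extended to approximate formulations by Braun et al. (2015). We know of no published lower bound in this framework for concavity checks on factorial designs that grows faster than $k$.

Our main result is the optimal exponent for every fixed number of levels $L\geqslant3$, as $p\to\infty$. An elementary observation reduces the $L^{2p}$ constraints to $((L-1)^2+1)^p$. We prove that no linear check with data-independent coefficients saves more than a further factor $e^{o(p)}$, even if it is allowed an error of $k^{-\gamma}$.

The proof uses concave functions with one random crease. Its main step is an isolation lemma with a very small failure probability, in the tradition of Mulmuley, Vazirani, and Vazirani (1987), Beier and Vöcking (2006) and Röglin and Teng (2009). We combine it with the sampling technique of Clarkson and Shor (1989) and the hyperplane separation bound presented in Rothvoß (2017).

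The results concern the size of a formulation. They do not bound running time, and they do not apply to methods that generate constraints after seeing the data.

Section 2 defines checks and gives the upper bound. The isolation lemma is in section 3 and the main lower bound is in section 4. Section 5 treats nonlinear constraints, section 6 gives numerical values, and section 7 concludes.

## 2. Concavity checks

### 2.1. Formulation and notation

Fix $L\geqslant3$. After an affine change of variables, the staffing vectors lie in $G=\{0,\dots,L-1\}^p$. A *design* is a set $P\subseteq G$, and $k=|P|$. The *factorial design* is $P=G$. We write $e_i$ for the $i$th unit vector.

A vector $g\in\mathbb R^P$ is *concave* if it is the restriction of a concave function on $\mathbb R^p$. Equivalently, there are slopes $a^v\in\mathbb R^p$ with

$$g(w)\leqslant g(v)+a^v\cdot(w-v)\qquad\forall\, v,w\in P,\ v\neq w. \tag{1}$$

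The program of Atlason, Epelman, and Henderson finds the smallest change in $g$, in the $L_1$-norm, that makes (1) feasible.

**Definition 1.** A *linear check* is a system of linear equations and inequalities in $g$ and auxiliary variables $z$. Its coefficients may depend on $P$ but not on $g$. It *accepts* $g$ if it holds for some $z$, and its *size* is its number of inequalities. It has *tolerance* $\eta$ if

1. it accepts every $g\in[0,1]^P$ that is the restriction of a nondecreasing concave function, and
2. every vector that it accepts is within $\eta$ of a concave vector in the maximum norm.

A check with tolerance 0 is *exact*.

System (1) is an exact check. More generally, suppose that $g$ enters the right-hand side of a linear program whose minimum is within $\eta/2$ of the $L_1$- or $L_\infty$-distance from $g$ to the concave vectors. Requiring the objective to be at most $\eta/2$ then gives a check with tolerance $\eta$.

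### 2.2. Constraints that can be removed

For distinct $v,w\in P$ and each $i$ with $w_i\ne v_i$, let $v^i=v-\operatorname{sgn}(w_i-v_i)e_i$. Call $(v,w)$ *admissible* if all these points belong to $P$, and let $b(P)$ be the number of admissible pairs.

In the factorial design, $(v,w)$ is admissible precisely when $w\neq v$ lies in

$$B(v)=\{x\in G:\ x_i=v_i\text{ whenever }v_i\in\{0,L-1\}\}.$$

These are the grid points in the smallest face of the box containing $v$. Black, Blais, and Harms (2024) use the same structure to study convex sets when $L=3$. The affine function

$$d_v(x)=\sum_{i:\,v_i=0}x_i+\sum_{i:\,v_i=L-1}(L-1-x_i)$$

vanishes on $B(v)$ and is at least 1 on the rest of $G$.

**Theorem 1.** For the factorial design, the inequalities in (1) for admissible pairs accept exactly the concave vectors. Their number is $b(G)=((L-1)^2+1)^p-L^p$.

*Proof.* Suppose the hyperplane at $v$ lies above the data on $B(v)$. Adding a large multiple of $d_v$ leaves it unchanged on $B(v)$ and lifts it above all other data points. Hence (1) is feasible.

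For $w\in B(v)$, each pair $(v_i,w_i)$ has $L(L-2)+2=(L-1)^2+1$ possible values. Removing the pairs with $w=v$ gives the count. □

### 2.3. Valid inequalities and test functions

From now on, "pair" means admissible pair. The *support* of $\rho=(v,w)$ consists of $v$, $w$ and the points $v^i$. Define

$$\sigma_\rho(g)=g(v)-g(w)+\sum_{i:\,w_i\neq v_i}|w_i-v_i|\,\big(g(v)-g(v^i)\big).$$

We have $(1+\|w-v\|_1)v=w+\sum_i|w_i-v_i|v^i$. Thus $\sigma_\rho(g)\geqslant0$ for concave $g$, and $\sigma_\rho(g)=0$ if $g$ agrees with an affine function on the support. The absolute values of the coefficients of $\sigma_\rho$ sum to at most $2Lp$.

For $\theta\in[-1,1]^p$ and $\tau\in[-Lp,Lp]$, put

$$g_{\theta,\tau}(x)=\min\{0,\tau-\theta\cdot x\},\qquad 
\hat g_{\theta,\tau}(x)=\frac{g_{\theta,\tau}(x)+\sum_ix_i+2Lp}{3Lp}.$$

The second function is concave, nondecreasing and between 0 and 1 on $G$, so every check accepts it. The first is 1-Lipschitz in the $L_1$-norm. Therefore

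$$0\leqslant 3Lp\,\sigma_\rho(\hat g_{\theta,\tau})=\sigma_\rho(g_{\theta,\tau})\leqslant2(L-1)p. \tag{2}$$

Throughout, $\theta$ and $\tau$ are independent and uniform on these ranges, and $p$ is sufficiently large. Let $W=10L\sqrt p$. A pair $(v,w)$ is *leading* for $\theta$ if $\theta\cdot(w-v)\leqslant W$ and every support point $x\ne w$ satisfies $\theta\cdot x\leqslant\theta\cdot w-1/2$.

**Lemma 2.** Each pair is leading with probability at least $1/250$.

*Proof.* The variables $\xi_i=\theta_i\operatorname{sgn}(w_i-v_i)$, for $w_i\ne v_i$, are independent and uniform on $[-1,1]$. We have

$$\theta\cdot(w-v)=\sum_i|w_i-v_i|\xi_i,\qquad \theta\cdot v^i=\theta\cdot v-\xi_i.$$

If there is only one such index, the condition on the support holds when $\xi_i>1/2$. Otherwise it holds when two specified $\xi_i$ exceed $3/4$ and the remaining terms have a nonnegative sum. In both cases its probability is at least $1/128$.

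The variance of $\theta\cdot(w-v)$ is at most $L^2p/3$. By Chebyshev's inequality it exceeds $W$ with probability at most $1/300$. Finally, $1/128-1/300>1/250$. □

## 3. An isolation lemma

We show that only subexponentially many points of a subset of $G$ come close to maximizing a random linear function. The failure probability must be small enough for a union bound over exponentially many subsets. We also need a version that applies to a minimum of maxima, so we use the following local condition.

**Definition 2.** Let $q$ be a positive integer and $\omega>0$. A measurable map $\theta\mapsto A(\theta)\subseteq G$ is *$(q,\omega)$-monotone* if

$$(\theta'-\theta)\cdot(x-x')\leqslant2\omega$$

whenever $x\in A(\theta)$, $x'\in A(\theta')$ and $\|\theta'-\theta\|_\infty\leqslant2/q$.

For example, for a nonempty $V\subseteq G$ define

$$A_V(\theta)=\Big\{x\in V:\ \theta\cdot x\geqslant\max_{y\in V}\theta\cdot y-W-1\Big\}, \tag{3}$$

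and let $A_\emptyset(\theta)=\emptyset$. This map is $(1,W+1)$-monotone: add the inequalities $\theta'\cdot(x-x')\leqslant W+1$ and $\theta\cdot(x'-x)\leqslant W+1$.

We use the Sauer–Shelah lemma (Sauer, 1972). It says that a subset of $\{0,1\}^n$ with more than $\sum_{i<t}\binom ni$ elements *shatters* some $t$ coordinates, meaning that it realizes all $2^t$ patterns on them.

**Lemma 3.** For each $D>0$ there is a constant $C=C(L,D)>0$ such that the following holds for large $p$, with $M=\exp(Cp\ln\ln p/\ln p)$. If $A$ is $(q,\omega)$-monotone and $q\omega\leqslant11L\sqrt p$, then

$$\Pr\big[|A(\theta)|>M\big]\leqslant L^{-Dp}.$$

*Proof.* Let $C_0=3(L\ln2+D\ln L)$ and $t=\lceil C_0p/\ln p\rceil$. Choose $C$ so that $M\geqslant(eLp/t)^t$ for large $p$.

Encode $x\in G$ by the $(L-1)p$ bits $\mathbf 1[x_i\geqslant l]$, for $1\leqslant l<L$. If $|A(\theta)|>M$, then $A(\theta)$ shatters some $t$ bits. Two bits of the same period cannot take all four patterns, so these bits belong to $t$ distinct periods.

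Fix such a set of bits, let $T$ be their periods, and fix the components of $\theta$ outside $T$. Divide $[-1,1]^T$ into $q^t$ cubes of side $2/q$. Suppose that $\theta,\theta'$ lie in one cube and that both $A(\theta)$ and $A(\theta')$ shatter the chosen bits.

Select $x\in A(\theta)$ whose bit in period $i\in T$ equals 1 exactly when $\theta_i'>\theta_i$. Select $x'\in A(\theta')$ with the opposite bits. Then

$$\|\theta'-\theta\|_1\leqslant(\theta'-\theta)\cdot(x-x')\leqslant2\omega .$$

Within each cube, the vectors for which the bits are shattered therefore lie in an $L_1$-ball of radius $2\omega$. This ball has volume $(4\omega)^t/t!$. The probability that the chosen bits are shattered is consequently at most

$$\frac{(2q\omega)^t}{t!}\leqslant\Big(\frac{22eL\sqrt p}{t}\Big)^t\leqslant p^{-t/3}\leqslant 2^{-Lp}L^{-Dp}$$

for large $p$. There are at most $2^{Lp}$ sets of bits, and the result follows. □

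## 4. A lower bound for linear checks

Let $\epsilon=p^{-1/2}\leqslant1/4$. For given $(\theta,\tau)$ we distinguish two kinds of pairs.

- A pair is *flat* if its support lies in one of the closed halfspaces bounded by $\theta\cdot x=\tau$. Then $\sigma_\rho(g_{\theta,\tau})=0$.
- A pair $(v,w)$ is *critical* if it is leading and $\epsilon\leqslant\theta\cdot w-\tau\leqslant2\epsilon$. Then $g_{\theta,\tau}$ vanishes on the support except at $w$, so $\sigma_\rho(g_{\theta,\tau})=\theta\cdot w-\tau\geqslant\epsilon$.

By lemma 2, every pair satisfies

$$\Pr[\rho\text{ is critical}]\geqslant\frac{\epsilon}{500Lp}. \tag{4}$$

We first show that a fixed collection of pairs rarely has many more critical members than flat ones. This limits the number of critical pairs that one inequality of a check can account for.

### 4.1. Critical pairs are accompanied by flat pairs

Take $M$ from lemma 3 with $D=5$. For a fixed set $F$ of pairs, let $N_1(F)$ and $N_0(F)$ be its numbers of critical and flat members.

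**Lemma 4.** For every $F$,
$$\Pr\big[N_0(F)=0,\ N_1(F)>M^2\big]\leqslant(k+1)L^{-5p}.$$

*Proof.* Assume $F$ is nonempty. We bound first the number of points $w$ that occur in critical pairs, and then the number of partners $v$ of each.

Define

$$m(\theta)=\min_{\rho\in F}\ \max_{x\in\operatorname{supp}\rho}\theta\cdot x .$$

Let $A(\theta)$ consist of the points $w$ such that some $(v,w)\in F$ is leading and $\theta\cdot w\leqslant m(\theta)+2\epsilon$.

Take $w\in A(\theta)$ and $w'\in A(\theta')$ with $\|\theta'-\theta\|_\infty\leqslant1/(2Lp)$. Replacing $\theta$ by $\theta'$ changes $\theta\cdot(x-y)$ by less than $1/2$ for all $x,y\in G$. Hence $w$ still maximizes $\theta'\cdot x$ on the support of its leading pair, and

$$\theta'\cdot w\geqslant m(\theta')\geqslant\theta'\cdot w'-2\epsilon .$$

Symmetrically, $\theta\cdot w'\geqslant\theta\cdot w-2\epsilon$. Adding gives $(\theta'-\theta)\cdot(w'-w)\leqslant4\epsilon$. Thus $\theta\mapsto A(-\theta)$ is $(4Lp,2\epsilon)$-monotone, and $4Lp\cdot2\epsilon=8L\sqrt p$.

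For $w\in P$, let $V_w=\{v:(v,w)\in F\}$. By lemma 3, outside an event of probability $(k+1)L^{-5p}$, the set $A(\theta)$ and all the sets $A_{V_w}(\theta)$ have at most $M$ elements.

Suppose now that $F$ has no flat pair and that $(v,w)\in F$ is critical. Every support contains a point with $\theta\cdot x>\tau$. Hence $m(\theta)>\tau$, and so $w\in A(\theta)$.

Moreover, every $v'\in V_w$ satisfies $\theta\cdot v'<\tau+1$. Otherwise the support of $(v',w)$ would lie in $\{\theta\cdot x\geqslant\tau\}$. Since $\theta\cdot v\geqslant\tau-W$, it follows that $v\in A_{V_w}(\theta)$. Outside the exceptional event there are therefore at most $M^2$ critical pairs. □

**Lemma 5.** Let $K=32M^2$. For every $F$,
$$E\big[(N_1(F)-KN_0(F))^+\big]\leqslant K+1.$$

*Proof.* Write $n_0=\max\{N_0(F),1\}$, and let $\mathcal E$ be the event $N_1(F)>Kn_0$. For $1\leqslant j\leqslant J=\lceil\log_2(2k^2)\rceil$, form $F_j$ by retaining each member of $F$ with probability $2^{-j}$. These choices are independent of each other and of $(\theta,\tau)$.

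Fix $(\theta,\tau)\in\mathcal E$ and take $j$ with $2n_0\leqslant2^j<4n_0$. With probability at least $1/2$, no flat pair is retained. Independently, the number of critical pairs retained is binomial with mean greater than $8M^2$. By Chebyshev's inequality it exceeds $M^2$ with probability at least $1/2$.

Applying lemma 4 to each realization of $F_j$ gives

$$\tfrac14\Pr[\mathcal E]\leqslant\sum_{j=1}^J\Pr\big[N_0(F_j)=0,\ N_1(F_j)>M^2\big]\leqslant J(k+1)L^{-5p}.$$

Since $k\leqslant L^p$, we have $\Pr[\mathcal E]\leqslant k^{-2}$ for large $p$. The random variable in the statement is at most $k^2$ on $\mathcal E$ and at most $K$ off it. □

### 4.2. The size of a check

**Theorem 6.** For each $L\geqslant3$ there is a constant $C$ such that the following holds for large $p$, with $\Lambda=\exp(Cp\ln\ln p/\ln p)$. For every design $P\subseteq G$, every linear check with tolerance $\eta\leqslant1/\Lambda$ has size at least $b(P)/\Lambda-1$.

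*Proof.* Choose $C$ so that $\Lambda\geqslant6000L^3p^4K$. Let the check have $R$ inequalities, and assume $b(P)>0$.

Every accepted vector satisfies $\sigma_\rho(g)+2Lp\eta\geqslant0$. By Farkas' lemma, this expression equals, on the feasible set of the check, a nonnegative constant plus a nonnegative combination of the $R$ slacks.

Choose auxiliary variables for each $\hat g_{\theta,\tau}$ and evaluate these identities. With $\zeta=6L^2p^2\eta$, equation (2) gives

$$S(\rho;\theta,\tau):=\sigma_\rho(g_{\theta,\tau})+\zeta=\sum_{c=0}^{R}\alpha_c(\rho)\,\beta_c(\theta,\tau),$$

where all factors are nonnegative and $S\leqslant2Lp$. Discard terms with $\alpha_c\equiv0$ and scale the others so that $\max_\rho\alpha_c(\rho)=1$. Then $\beta_c\leqslant2Lp$.

Give $\rho$ weight $Y_\rho=1$ if it is critical, $Y_\rho=-K$ if it is flat, and $Y_\rho=0$ otherwise. By (4),

$$E\sum_\rho Y_\rho S(\rho;\theta,\tau)\geqslant b(P)\Big(\frac{\epsilon^2}{500Lp}-K\zeta\Big)\geqslant\frac{b(P)}{1000Lp^2}. \tag{5}$$

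For $0\leqslant s\leqslant1$, let $F_{c,s}=\{\rho:\alpha_c(\rho)>s\}$. These sets do not depend on $(\theta,\tau)$, and $\alpha_c(\rho)=\int_0^1\mathbf 1[\rho\in F_{c,s}]\,ds$. Hence, for every $(\theta,\tau)$,

$$\sum_\rho Y_\rho S(\rho;\theta,\tau)\leqslant2Lp\sum_c\int_0^1\big(N_1(F_{c,s})-KN_0(F_{c,s})\big)^+ds .$$

By lemma 5, the right-hand side has expectation at most $2Lp(R+1)(K+1)$. Comparison with (5) yields

$$R+1\geqslant\frac{b(P)}{2000L^2p^3(K+1)}\geqslant\frac{b(P)}\Lambda. \qquad\square$$

**Corollary 7.** Fix $L\geqslant3$ and $\gamma>0$, and let $p\to\infty$. Consider linear checks with tolerance $\eta$, where $0\leqslant\eta\leqslant k^{-\gamma}$.

1. For the factorial design, the minimum size is $((L-1)^2+1)^{p-o(p)}$.
2. Let $P$ consist of a set $X\subseteq\{1,\dots,L-2\}^p$ and all points $x\pm e_i$ with $x\in X$. If $k\geqslant\kappa^p$ for a fixed $\kappa>1$, the minimum size is $k^{2-o(1)}$.

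*Proof.* In both cases $\Lambda=k^{o(1)}$, so theorem 6 applies for large $p$. Part 1 follows from theorem 1.

In part 2, every ordered pair of distinct points of $X$ is admissible, and $|X|\geqslant k/(2p+1)$. System (1) supplies the upper bound. □

Part 2 covers designs produced by taking central differences at simulated points. For every exponentially large design of this kind, the original program already has the optimal exponent.

## 5. Exact checks with nonlinear constraints

We now replace the inequalities in definition 1 by constraints

$$\mathcal A_c(g,z)\in C_c,\qquad c=1,\dots,R,$$

where each $\mathcal A_c$ is affine and each $C_c$ is a finite-dimensional convex set. Let $Q$ be the feasible set in $(g,z)$. For an exact check, each $\sigma_\rho$ is nonnegative on $Q$. It attains the value zero, because the vector $g=0$ is accepted.

### 5.1. Constraints with short chains of faces

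The *height* of a convex set is the largest number of strict inclusions in a chain of its nonempty faces. A half-line has height 1, and a second-order cone of any dimension has height at most 2. The positive semidefinite cone of order $r$ has height $r$. The use of such chains to obstruct conic formulations is due to Saunderson (2020), building on Averkov (2019).

**Lemma 8.** For an exact check and each pair $\rho$, there are faces $\Phi_\rho^c$ of $C_c$ with the following property. A point $y\in Q$ satisfies $\sigma_\rho(y)=0$ if and only if $\mathcal A_c(y)\in\Phi^c_\rho$ for every $c$.

*Proof.* Choose $y^0$ in the relative interior of $\{y\in Q:\sigma_\rho(y)=0\}$. Let $\Phi^c_\rho$ be the face of $C_c$ whose relative interior contains $\mathcal A_c(y^0)$.

If $\sigma_\rho(y)=0$, the segment from $y$ to $y^0$ extends beyond $y^0$ within $Q$. The definition of a face then gives $\mathcal A_c(y)\in\Phi_\rho^c$.

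Conversely, if all these memberships hold, then $y^0+s(y^0-y)\in Q$ for small $s>0$. Therefore $-s\sigma_\rho(y)\geqslant0$, and $\sigma_\rho(y)=0$. □

**Theorem 9.** Fix $L\geqslant3$ and an integer $h\geqslant1$. There is a constant $C=C(L,h)$ such that, for large $p$ and every $P\subseteq G$, an exact check whose sets $C_c$ have height at most $h$ satisfies

$$R\geqslant b(P)\exp(-Cp\ln\ln p/\ln p).$$

For the factorial design, the minimum number of such constraints is therefore $((L-1)^2+1)^{p-o(p)}$.

*Proof.* Take $M$ from lemma 3 with $D=2h+3$. Almost surely, $\theta\cdot x$ takes distinct values on $P$. For $w\in P$ define

$$\begin{aligned}
\Psi^c(w)&=\bigcap\{\Phi_\rho^c:\ \theta\cdot x<\theta\cdot w\text{ on the support of }\rho\},\\
\Gamma^c(w)&=\bigcap\{\Phi^c_{(v',w)}:\ \theta\cdot v'\geqslant\theta\cdot w+1\}.
\end{aligned}$$

An intersection over no pairs is $C_c$. All these intersections are nonempty faces, since they contain the image of any point of $Q$ with $g=0$.

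Say that constraint $c$ *detects* a leading pair $(v,w)$ if neither $\Psi^c(w)$ nor $\Gamma^c(w)$ is contained in $\Phi^c_{(v,w)}$.

Every leading pair is detected. To see this, choose $\tau$ just below $\theta\cdot w$, and a point $y\in Q$ whose data part is $\hat g_{\theta,\tau}$. All pairs in the two intersections are flat, so $\mathcal A_c(y)\in\Psi^c(w)\cap\Gamma^c(w)$ for every $c$. But $\sigma_{(v,w)}(y)>0$. By lemma 8, some $\mathcal A_c(y)$ lies outside $\Phi^c_{(v,w)}$.

Now fix $c$. List the pairs in increasing order of the maximum of $\theta\cdot x$ on their supports, and intersect their faces successively. If $c$ detects $(v,w)$, the intersection shrinks while we process the pairs whose maximum is $\theta\cdot w$. It can shrink at most $h$ times. Hence at most $h$ points $w$ occur in pairs detected by $c$.

For given $w$, the face $\Gamma^c(w)$ is an intersection of at most $h$ of the faces $\Phi^c_{(v',w)}$. As $\theta$ varies, it therefore takes at most $(k+1)^h$ values. For each possible value $\Gamma$, define the deterministic set

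$$V(w,\Gamma)=\{v:\ (v,w)\text{ is admissible and }\Gamma\not\subseteq\Phi^c_{(v,w)}\}.$$

When $\Gamma=\Gamma^c(w)$, every member $v'$ of this set satisfies $\theta\cdot v'<\theta\cdot w+1$. If $(v,w)$ is detected, then $v$ belongs to the set and $\theta\cdot v\geqslant\theta\cdot w-W$. Thus $v\in A_{V(w,\Gamma)}(\theta)$, in the notation of (3).

Apply lemma 3 to all of the at most $k(k+1)^h$ sets $V(w,\Gamma)$. The expected number of pairs detected by $c$ is at most

$$hM+k^3(k+1)^hL^{-Dp}\leqslant hM+1.$$

Lemma 2 now gives $R(hM+1)\geqslant b(P)/250$, which proves the bound. Theorem 1 gives the last assertion. □

### 5.2. Three levels and semidefinite constraints of any order

For three levels, a rank argument reduces the loss to a polynomial and also handles matrices of unbounded order. A *semidefinite check* has constraints $\mathcal A_c(g,z)\succeq0$ of orders $r_c$. A linear inequality has order 1.

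We use the standard factorization of such systems (Gouveia, Parrilo, and Thomas, 2013). If an affine function $\sigma$ attains minimum zero on $Q$, there are matrices $U^c\succeq0$ with

$$\sigma(y)=\sum_c\langle U^c,\mathcal A_c(y)\rangle\qquad\forall y\in Q. \tag{6}$$

Indeed, restrict $y$ to the affine hull of $Q$, and restrict each matrix to its range at a relative interior point of $Q$. Slater's condition then holds, and semidefinite duality gives (6).

**Theorem 10.** There is an absolute constant $c_0>0$ such that, for large $p$, every exact semidefinite check for $\{0,1,2\}^p$ satisfies

$$\sum_cr_c\geqslant\frac{c_0}{p^{3/2}}\max\Big\{\frac{5^p}{\max_cr_c},\ (2+\sqrt3)^p\Big\}.$$

In particular, the smallest exact linear check has between $c_05^p/p^{3/2}$ and $5^p-3^p$ inequalities.

*Proof.* We select a family of points $v$, divide the available dimensions among them, and show that each needs many.

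*Step 1: the points.* Let $Z(v)=\{i:v_i=1\}$, and fix an integer $j$ with $p/3\leqslant j\leqslant2p/3$. Following Graham and Sloane (1980), classify the points with $|Z(v)|=j$ by $\sum_{i\in Z(v)}i$ modulo $p$. A largest class $V$ satisfies

$$|V|\geqslant\frac1p\binom pj2^{p-j}.$$

Take distinct $v,v'\in V$. If $Z(v')=Z(v)$, then $B(v)$ and $B(v')$ are disjoint. Otherwise $Z(v')\setminus Z(v)$ has at least two elements. In either case,

$$v'\notin B(v)\quad\text{and}\quad v'\pm e_i\notin B(v)\ \text{ for all }i\in Z(v'). \tag{7}$$

Choose a linear function $\lambda$ that is injective on $G$ and has coefficients in $[1,1+1/(2p)]$. Let

$$T_v=\Big\{w\in B(v):\ \sum_i(w_i-v_i)\geqslant2\Big\}.$$

These sets have a common size $m$, and $m=(1/2-o(1))3^j$ by the central limit theorem. Each $w\in T_v$ has $\lambda(w)\geqslant\lambda(v)+3/2$, which exceeds $\lambda(v\pm e_i)$ for every $i$.

*Step 2: dividing the dimensions.* List the pairs $(v,w)$ with $v\in V$ and $w\in T_v$ in nonincreasing order of $\lambda(w)$. Let $U^c_{vw}$ be their matrices in (6).

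For each $c$, build a linearly independent set in $\mathbb R^{r_c}$ by going through the list. At $(v,w)$, add vectors from the range of $U^c_{vw}$ until that range is spanned, and assign the new vectors to $v$. Let $n_{vc}$ be the number of vectors assigned to $v$, and put $n_v=\sum_cn_{vc}$. Then

$$\sum_{v\in V}n_v\leqslant\sum_cr_c. \tag{8}$$

Complete each independent set to a basis. Let $\Pi^c_v$ be the linear map that fixes the basis vectors assigned to $v$ and sends all others to zero.

*Step 3: a matrix of large rank.* Fix $v$, and write $T_v=\{w_1,\dots,w_m\}$ with $\lambda(w_1)>\dots>\lambda(w_m)$. Define

$$g_t(x)=\min\{0,\ \lambda(x)-\lambda(w_t)+Hd_v(x)\},$$

where $H$ is so large that $g_t=0$ on $G\setminus B(v)$. For a listed pair $(v',w)$ with $\lambda(w)\geqslant\lambda(w_t)$, we have $g_t(w)=0$. Step 1, including (7), then gives

$$\sigma_{(v',w)}(g_t)=\begin{cases}0,&v'\ne v,\\ \lambda(w)-\lambda(w_t),&v'=v.\end{cases} \tag{9}$$

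After positive scaling and addition of an affine function, $g_t$ is nondecreasing and has values in $[0,1]$ on $G$. It is then accepted. By (6), there are matrices $X_t^c\succeq0$ such that $\sigma_{(v',w)}(g_t)=\sum_c\langle U^c_{v'w},X^c_t\rangle$ for all listed pairs. Put

$$N_{st}=\sum_c\big\langle\Pi_v^cU^c_{vw_s}(\Pi_v^c)^T,\ X_t^c\big\rangle\geqslant0,\qquad 1\leqslant s,t\leqslant m.$$

As $s$ varies, the first argument stays in a space of dimension $n_{vc}(n_{vc}+1)/2$. Hence $\operatorname{rank}N\leqslant\sum_cn_{vc}^2$.

Let $s\leqslant t$, and let $u$ be in the range of $U^c_{vw_s}$. The vector $u-\Pi_v^cu$ is a combination of basis vectors added at pairs $(v',w)$ with $v'\ne v$ and $\lambda(w)\geqslant\lambda(w_t)$. For those pairs, (9) forces $\langle U^c_{v'w},X_t^c\rangle=0$. Both matrices are positive semidefinite, so $X_t^c$ annihilates the range of $U^c_{v'w}$.

Thus $X_t^c(u-\Pi_v^cu)=0$. Writing $U^c_{vw_s}$ as a sum of matrices $uu^T$, we conclude that

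$$N_{st}=\sum_c\langle U^c_{vw_s},X_t^c\rangle=\lambda(w_s)-\lambda(w_t)\qquad\text{for }s\leqslant t.$$

For $s>t$, the difference $\lambda(w_s)-\lambda(w_t)$ is negative while $N_{st}\geqslant0$. The matrix with entries $N_{st}-\lambda(w_s)+\lambda(w_t)$ is therefore strictly lower triangular, with positive entries below the diagonal. It has rank $m-1$ and differs from $N$ by a matrix of rank at most 2. Consequently,

$$m-3\leqslant\sum_cn_{vc}^2\leqslant\min\big\{n_v\max_cr_c,\ n_v^2\big\}.$$

*Step 4: counting.* For large $p$ we have $m-3\geqslant3^j/4$. By (8),

$$\sum_cr_c\geqslant\frac1{4p}\binom pj2^{p-j}\max\Big\{\frac{3^j}{\max_cr_c},\ 3^{j/2}\Big\}.$$

For fixed $x>0$ and $j=\lfloor px/(2+x)\rfloor$, Stirling's formula gives $\binom pj2^{p-j}x^j=\Theta((2+x)^p/\sqrt p)$. Taking $x=3$ and $x=\sqrt3$ proves the two lower bounds. The upper bound is theorem 1. □

## 6. Example

The study of Atlason, Epelman, and Henderson has $L=3$ and $p=5$. Their program has $243^2=59{,}049$ constraints, counting its equations. Theorem 1 reduces this to $5^5=3{,}125$ without changing the optimal value.

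Table 1 shows the growth rates as periods are added. Our lower bounds are asymptotic, and we do not claim that 3,125 is the minimum at $p=5$.

*Table 1. Size of linear checks on factorial designs, with $k=L^p$.*

| Levels $L$ | Original program | Optimal size | Limiting exponent of $k$ |
|---|---|---|---|
| 3 | $9^p$ | $5^{p-o(p)}$ | 1.465 |
| 4 | $16^p$ | $10^{p-o(p)}$ | 1.661 |
| 5 | $25^p$ | $17^{p-o(p)}$ | 1.760 |
| 10 | $100^p$ | $82^{p-o(p)}$ | 1.914 |

## 7. Conclusions

On a factorial design with a fixed number $L\geqslant3$ of levels, the pairwise concavity check admits an exponential saving: each hyperplane need only be compared with points in its own face of the box. No further exponential saving is possible for linear checks with tolerance $k^{-\gamma}$, or for exact checks built from convex constraints of bounded height.

Two questions remain open. Theorem 6 requires a tolerance smaller than any inverse polynomial in $p$, and we do not know the optimal size at inverse polynomial or constant tolerance. For unrestricted semidefinite checks on three levels, theorems 1 and 10 place the growth rate of the total order between $2+\sqrt3$ and 5.
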